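\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\St}{\mathcal{V}_2(\R^D)}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Generic Separation by Pole Energies:\\
An Elementary Proof with Isotropic Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does one randomly chosen pole mode tell two matrix-valued spectra apart?
Ko, Kim, Kwon, and Jung proved that it does, using the zero-set theorem on a
connected real-analytic manifold and then a reconstruction of the matrix
spectrum. We give a proof that needs neither step. Distinct spectra differ at
some lag. In the classical coordinates for isotropic vectors, the form
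associated with that lag is a polynomial whose terms cannot cancel, so almost
every direction detects the difference. For each such direction, at every
damping radius, only finitely many frequencies fail to separate the spectra.
This gives the full theorem, and the pole set need not be open or connected.
\end{abstract}

\section{Introduction}

A pole mode projects a feature process onto a complex direction and passes the
result through a stable one-pole filter. The ALPHABET model of Ko et
al.~\cite{ko} makes predictions from the energies and lag moments of such
modes. Their main theorem says that the energies determine the second-order
spectrum, and that almost every single mode distinguishes the members of a
given finite family of spectra.

The difficulty lies in the directions. They have the form $c=a+ib$ with $a,b$
orthonormal, so they occupy a curved set of measure zero in $\C^D$. One must
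show that this set is rich enough to detect every nonzero matrix, and that
almost all of its points do so. The original proof answers the first question
with linear algebra and the second with analytic functions on manifolds.

We answer both with one expansion. Up to scale, orthonormality is the single
equation $c^\top c=0$, which has a classical polynomial family of solutions.
Substituting that family into $c^\top B\bar c$ gives a polynomial whose
coefficients are the entries of the form $B$ in another basis. The polynomial
is therefore nonzero whenever $B$ is. What remains of the theorem is a
statement about one Laurent series. The complete proof is in
Appendices~\ref{app:direction} and~\ref{app:theorem}.

\section{Related Work}

\paragraph{Spectral identification from filter outputs.}
The relation between state covariances and input spectra is a classical
subject~\cite{georgiou}. The theorem considered here is Theorem~1
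of~\cite{ko}, and the proof in that paper's appendix is the only earlier one we
know. It treats the difference of two transforms as a real-analytic function of
direction and pole on a connected manifold. Vanishing on a set of positive
volume then forces vanishing everywhere, by the manifold version of the
zero-set theorem (see~\cite{mityagin} for the Euclidean version). Fourier
uniqueness gives equality of the directional measures. Finally, the matrix
measure is recovered by separating symmetric and skew parts, reversing a
direction, and diagonalizing. We retain from that proof the Fourier series of
the Poisson kernel and the use of Fourier uniqueness.

\paragraph{Isotropic vectors and generic projections.}
Our other ingredients are also classical. For $D=3$, the
family~\eqref{eq:v} is the one in the Weierstrass--Enneper representation of
minimal surfaces; for general $D$, see Hoffman and Osserman~\cite{ho}. Treating
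$z$ and $\bar z$ as independent variables is standard in several complex
variables~\cite{lebl}. Averaging over rotations is a familiar device of
integral geometry, and slicing a zero set by Fubini's theorem appears, for
example, in~\cite[Proposition~B.1]{arveson}. Separation of probability laws by
one random projection~\cite{cfr} is a result of the same kind, without the
paired directions. What we contribute is the use of these tools to remove the
two main steps of the earlier proof.

\section{Pole Measurements}

\paragraph{Notation and conventions.}
A spectral measure $\bF$ is a finite $D\times D$ matrix-valued Borel measure on
the frequency circle, that is, on $[-\pi,\pi]$ with its endpoints identified.
Its lag matrices $\Gamma_{\bF}(k)=\int e^{ik\theta}\,\bF(d\theta)$, $k\in\Z$,
form a bounded sequence.

Let $\St$ be the set of orthonormal pairs $(a,b)$ in $\R^D$. We identify a pair
with $c=a+ib$ and call $c$ a \emph{direction}. The normalized volume on $\St$
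is the uniform distribution. It is the law of $Uc$, where $c$ is any fixed
direction and $U$ is a uniformly (Haar) distributed matrix in the orthogonal
group $O(D)$. Poles carry planar Lebesgue measure, and direction--pole pairs
carry the product measure. Every other smooth volume has the same null sets.

\paragraph{The transform as a series in the lags.}
For a direction $c$ and a pole $p=\rho e^{i\varphi}$ with $0<\rho<1$, put
\[
\cP_{\bF}(c,p)=\int\frac{1-|p|^2}{|e^{i\theta}-p|^2}\,
c^\top\bF(d\theta)\bar c .
\]
This is the stationary energy of the mode, up to a positive factor that does
not depend on $\bF$. Summing two geometric series shows that the kernel equals
$\sum_k\rho^{|k|}e^{ik(\theta-\varphi)}$, with uniform convergence in $\theta$.
Hence
\begin{equation}
\cP_{\bF}(c,\rho e^{i\varphi})
=\sum_{k\in\Z}\rho^{|k|}\,\bigl(c^\top\Gamma_{\bF}(k)\bar c\bigr)\,
e^{-ik\varphi}.
\label{eq:series}
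\end{equation}

\paragraph{Textbook facts.}
Besides Fubini's theorem, we use the following.
\begin{enumerate}
\item[(F1)] A finite complex measure on the circle is determined by its Fourier
coefficients.
\item[(F2)] A Laurent series that converges in an open annulus containing the
unit circle, and has a nonzero coefficient, has finitely many zeros on that
circle.
\item[(F3)] A polynomial in $z$ and $\bar z$ with a nonzero coefficient is
nonzero at almost every $z\in\C^n$.
\end{enumerate}
Fact (F1) follows from the density of trigonometric polynomials, and (F2) is
the principle of isolated zeros in one variable~\cite{rudin}. For (F3), the
invertible substitution $z=x+iy$, $\bar z=x-iy$ gives a nonzero polynomial in
real variables. By induction on their number, its leading coefficient in the
last variable is nonzero almost everywhere. Wherever this holds there are
finitely many roots in the last variable, and Fubini's theorem applies.

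\section{Theoretical Properties of Pole Measurements}

\subsection{Characteristicness and generic separation}

Parts (a)--(c) below are the three assertions of \cite[Theorem~1]{ko}, where
$\Lambda$ is also assumed open and connected.

\begin{theorem}[Characteristicness and generic separation]
\label{thm:main}
Suppose $D\geq3$. Let $\Lambda\subseteq\{p:0<|p|<1\}$ be measurable and write
$\Xi=\St\times\Lambda$.
\begin{enumerate}
\item[(a)] Two spectral measures whose transforms agree on a subset of $\Xi$ of
positive volume are equal.
\item[(b)] For pairwise distinct spectral measures $\bF_1,\dots,\bF_K$, the
numbers $\cP_{\bF_1}(\xi),\dots,\cP_{\bF_K}(\xi)$ are pairwise distinct at
almost every $\xi\in\Xi$.
\item[(c)] For each fixed $\rho\in(0,1)$, the function
$(c,\varphi)\mapsto\cP_{\bF}(c,\rho e^{i\varphi})$ determines $\bF$.
\end{enumerate}
\end{theorem}

The proof obtains all three parts from one sharper statement:
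\begin{quote}
$(*)$\quad If $\bF\neq\bG$, then almost every direction $c$ has the following
property. On every circle $|p|=\rho$, $0<\rho<1$, the equation
$\cP_{\bF}(c,p)=\cP_{\bG}(c,p)$ has finitely many solutions.
\end{quote}

\subsection{Detection of a single lag}

In view of~\eqref{eq:series}, a direction only has to detect one lag at which
the spectra differ. This is a question about a single matrix.

\begin{lemma}[Generic detection]
\label{lem:direction}
If $D\geq3$ and $B\in\C^{D\times D}$ is nonzero, then $c^\top B\bar c\neq0$ for
almost every direction $c$.
\end{lemma}

\section{Discussion and Limitations}

Two parts of the original argument have been removed. The first is the analytic
theory on $\Xi$: joint analyticity in direction and pole, connectedness of the
Stiefel manifold, the zero-set theorem on manifolds, and continuation from
$\Lambda$ to a full circle of poles. The only zero sets we meet are those of a
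polynomial and of a series in one variable. The second is the matrix
reconstruction. There is no symmetric--skew decomposition and no spectral
theorem, because~\eqref{eq:expansion} displays all $D^2$ entries at once. In
particular, we never use that the measures are positive or Hermitian. The cost
is the explicit formula~\eqref{eq:v} and one random rotation.

Statement $(*)$ also covers banks with prescribed damping. A uniform direction
and an independent frequency from any atomless distribution separate a given
finite family almost surely. Like the original theorem, this is a qualitative
statement about population energies. It gives no lower bound on the margin, and
the exceptional set depends on the spectra.

\section{Conclusion}

Generic separation comes down to following one nonzero coefficient. Distinct
spectra have a differing lag, almost every direction detects that lag, and all
but finitely many frequencies then detect the difference in energy.

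\appendix
\section{Proofs and Mathematical Boundaries}

\subsection{Generic detection}
\label{app:direction}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
For $z=(z_3,\dots,z_D)\in\C^{D-2}$, put $s=z_3^2+\dots+z_D^2$ and
\begin{equation}
v(z)=\bigl(1-s,\ i(1+s),\ 2z_3,\dots,2z_D\bigr)^\top .
\label{eq:v}
\end{equation}
Then $v=Tm$, where $m=(1,s,z_3,\dots,z_D)^\top$ and
$T=\left(\begin{smallmatrix}1&-1\\ i&i\end{smallmatrix}\right)\oplus2I_{D-2}$
is invertible. In particular $v\neq0$. Since
$v^\top v=(1-s)^2-(1+s)^2+4s=0$, the real and imaginary parts of $v$ are
orthogonal and of equal length. Thus each $v(z)$ is a positive multiple of a
direction.

For every $U\in O(D)$,
\begin{equation}
(Uv)^\top B\,\overline{Uv}=\sum_{j,l=1}^D M_{jl}\,m_j\overline{m_l},
\qquad M=(UT)^\top B\,\overline{UT}\neq0 .
\label{eq:expansion}
\end{equation}
The polynomials $1,s,z_3,\dots,z_D$ are nonzero, because $D\geq3$, and no two
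of them share a monomial. The same is therefore true of the $D^2$ products
$m_j\overline{m_l}$, as polynomials in $z$ and $\bar z$. So nothing cancels
in~\eqref{eq:expansion}, and by (F3) the sum is nonzero for almost every $z$.

The sum is continuous in $(U,z)$, so Fubini's theorem gives a point $z$ at
which it is nonzero for almost every $U$. For this $z$ and uniform $U$, the
vector $Uv(z)$ is a fixed positive multiple of a uniform direction. This proves
the lemma.
\end{proof}

\subsection{Separation and identification}
\label{app:theorem}

\begin{proof}[Proof of $(*)$ and Theorem~\ref{thm:main}]
Let $\bF\neq\bG$ and $B_k=\Gamma_{\bF}(k)-\Gamma_{\bG}(k)$. By (F1), some
$B_{k_0}$ is nonzero. By Lemma~\ref{lem:direction}, almost every direction
satisfies $c^\top B_{k_0}\bar c\neq0$. For any such $c$ and any $\rho\in(0,1)$,
the Laurent series
\[
L(w)=\sum_{k\in\Z}\rho^{|k|}\,(c^\top B_k\bar c)\,w^k
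\]
has a nonzero coefficient, and it converges for $\rho<|w|<1/\rho$ because the
$B_k$ are bounded. By~\eqref{eq:series}, the two transforms differ at
$(c,\rho e^{i\varphi})$ by $L(e^{-i\varphi})$. Now (F2) gives $(*)$, and hence
(c).

The set where $\cP_{\bF}=\cP_{\bG}$ is measurable by continuity. By $(*)$ and
Fubini's theorem, with $p$ in polar coordinates, it has volume zero. This
proves (a). Taking the union of these null sets over the pairs $\bF_i,\bF_j$,
$i\neq j$, proves (b).
\end{proof}

\subsection{Boundary examples}

The hypothesis $D\geq3$ is necessary. For $D=2$ and real symmetric $S$, every
direction gives $c^\top S\bar c=\operatorname{tr}S$. White noises with
covariances $\operatorname{diag}(2,1)$ and $\operatorname{diag}(1,2)$ therefore
have the same transform.

Both kinds of exception in $(*)$ occur. The direction $(1,i,0,\dots,0)^\top$
cannot distinguish spectra that differ only in their $(3,3)$ entry. For
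frequencies, take a lag-$n$ version of the moving-average control
in~\cite{ko}: let $\bF$ and $\bG$ have densities $(1+\cos n\theta)I_D/2\pi$ and
$I_D/2\pi$, with $n\geq1$. Their transforms differ by $2\rho^n\cos n\varphi$,
which has $2n$ zeros on each circle. Thus the number of exceptional frequencies
has no bound independent of the spectra.

\end{document}
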